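# Complete sequential plans and minimum-variance unbiased estimation for two populations with controlled sample size ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two binary populations are sampled in stages of predetermined sizes, and sampling stops according to an arbitrary rule. This paper determines when the final counts form a complete statistic, under two assumptions: the sets of counts at which sampling continues are connected in a weak sense, and the plan satisfies a regularity condition that is automatic when the sample size is bounded. Such a plan is complete if and only if stopping depends only on the current counts and each continuation set meets every row and every column in an interval. This extends the one-population theorem of Girshick, Mosteller, Savage and Wolfowitz. Neither assumption can be dropped. Necessary and sufficient conditions are also obtained for regular trinomial plans with connected continuation sets, and for regular plans in any dimension whose stages are large enough. It follows that bounded two-arm trials that continue while a monotone statistic stays in an interval are complete. Among group-sampling plans that guarantee the accuracy of an unbiased estimator, the complete ones are identified for the relative risk and its logarithm, and are shown not to exist for the odds ratio and its logarithm.

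## 1 Introduction

Consider two populations that produce independent binary observations, with success probabilities $p_1,p_2\in(0,1)$, and write $q_i=1-p_i$. They are usually compared through the difference $p_1-p_2$, the *relative risk* (RR) $\theta=p_1/p_2$, the *odds ratio* (OR) $p_1q_2/(p_2q_1)$, or the logarithms of the last two (LRR and LOR). Mendo (2025a) constructs unbiased sequential estimators of RR, OR, LRR and LOR that guarantee a target accuracy and control the ratio of the sample sizes. The control is exact with *group sampling*, where each stage takes $l_1$ observations from the first population and $l_2$ from the second. Further estimators for $l_1=l_2=1$ are given in Mendo (2026).

These estimators may leave some observations unused, which raises the question of what the best unbiased estimator is for a given plan. Conditioning on the final counts never increases the variance (Blackwell 1947), but the result may depend on the estimator one starts from. It does not if the plan is *complete*, that is, if the only function of the final counts whose mean is identically zero is the zero function. Conditioning then produces the *uniformly minimum-variance unbiased estimator* (UMVUE). For a bounded plan, completeness is also necessary for every estimable function to have a UMVUE (Bahadur 1957).

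For one binary population the answer is classical. A plan is complete with respect to bounded functions if and only if, at each sample size, the success counts at which sampling continues form an interval (Girshick et al. 1946; Wolfowitz 1946; Savage 1947). Lehmann and Stein (1950) treated unbounded functions. Completeness is the basis of exact estimation in single-arm multistage trials (Jung and Kim 2004), whereas it fails in group-sequential trials with normal responses (Liu and Hall 1999); see Robertson et al. (2023) for a review.

With more than one parameter, the closest results are those of Kremers (1990) for finite multinomial plans and of Bibbona and Rubba (2012) for possibly unbounded plans and bounded estimators. They give a sufficient condition based on convexity of the continuation sets. The sets used to compare two populations are often not convex: an example is "continue while either population has fewer than $r$ successes". To the author's knowledge, no necessary and sufficient geometric condition was available for two populations.

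This paper replaces convexity by a weaker condition, *exposure*. For two populations it means that each stopping point is the vertex of a quadrant containing no continuation point of the same stage. The results are as follows. Regularity, defined in Section 2.1, holds for every bounded plan.

- For two binary populations, exposure is necessary and sufficient for completeness among regular plans with weakly connected ("linked") continuation sets. It amounts to the classical interval condition applied to rows and columns separately (Theorem 2).
- Exposure is also necessary and sufficient among regular trinomial plans with connected continuation sets (Theorem 3), and among regular plans with large stages for any numbers of populations and categories (Theorem 1).
- With group sampling, and without assuming regularity or connectedness, the complete plans that guarantee accuracy for RR or LRR are characterized, and none exists for OR or LOR (Theorem 4). For a family of the former, the UMVUEs are given in closed form (Theorem 5).

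The following notation is used. For arrays $p$ and $z$ with the same indices, $p^z$ is the product of the powers $p_{ij}^{z_{ij}}$, and $|z|$ is the sum of the entries of $z$. Inequalities between arrays hold entry by entry. Unit vectors are denoted by $e_i$, the sum of two sets is $A+A'=\{a+a':a\in A,\ a'\in A'\}$, and $H_n=\sum_{j=1}^n1/j$, with $H_0=0$.

Section 2 contains the results that hold in any dimension. Sections 3 and 4 deal with two binary populations and with trinomial observations. Section 5 considers RR, OR and their logarithms, and Section 6 concludes. Appendix A shows that the assumptions of Theorem 2 are needed.

## 2 Plans with controlled sample size ratio

### 2.1 Definitions

There are $k$ populations. An observation from population $i$ falls in category $j$, out of finitely many, with probability $p_{ij}$, and all observations are independent. The array $p$ ranges over all positive values with $\sum_jp_{ij}=1$.

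Sample sizes $0=n_i(0)<n_i(1)<\cdots$ are fixed in advance. After stage $t$, population $i$ has provided $n_i(t)$ observations, and $Z_t$ is the array of category counts. Group sampling is the case $n_i(t)=tl_i$.

A *plan* is a stopping time $\tau\ge1$ that is almost surely finite for every $p$. It may use the order of the observations and auxiliary randomization. It is *bounded* if $\tau$ is bounded. Let $Z=Z_\tau$. Every data sequence with counts $z$ has probability $p^z$, so

$$\Pr[\tau=t,\ Z_t=z]=b(z)\,p^z,\tag{1}$$

where $b(z)$ does not depend on $p$. The same form holds with $\tau>t$ in place of $\tau=t$. The array $z$ determines $t$, and $Z$ is sufficient.

The plan is *complete* if every $h$ such that $h(Z)$ is integrable with mean zero for all $p$ vanishes wherever $b>0$. It is *boundedly complete* if this holds for bounded $h$.

The *stopping set* $B_t$ consists of the values that $Z_t$ can take when $\tau=t$, and the *continuation set* $C_t$ of those it can take when $\tau>t$. These sets are disjoint for all $t$ exactly when the decision to stop is a function of the current counts. With $C_0=\{0\}$, the set of reachable points is

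$$R_t=B_t\cup C_t=C_{t-1}+Q_t,\tag{2}$$

where $Q_t$ is the set of all possible count arrays for the observations of stage $t$.

A *corner* $v=(v_1,\dots,v_k)$ is a choice of one category for each population. Let $z_{-v}$ be the array $z$ with the entries $z_{iv_i}$ removed.

**Definition 1.** A point $z\in B_t$ is *exposed towards* $v$ if no $c\in C_t$ satisfies $c_{-v}\le z_{-v}$. It is *exposed* if this holds for some corner.

**Definition 2.** A corner $v$ is *avoided* if, for some $\varepsilon>0$, all but finitely many stopping points satisfy $|z_{-v}|\ge\varepsilon|z|$. It is *persistent* if, for every $t$, the stage-$t$ array with $z_{-v}=0$ belongs to $C_t$. The plan is *regular* if every corner is avoided or persistent.

Bounded plans are regular, and so are many unbounded ones. For example, suppose that two binary populations are sampled in pairs until their success counts differ by a given amount $r\ge1$. The two corners where the outcomes agree are then persistent, and the other two are avoided.

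### 2.2 A sufficient condition

**Proposition 1.** *If every stopping point is exposed towards an avoided corner, the plan is complete. In particular, a regular plan whose stopping points are all exposed is complete.*

*Proof.* Let $h(Z)$ have mean zero for all $p$, and put $a=hb$. Then $\sum_wa(w)p^w=0$, with absolute convergence. Suppose that $a$ is not identically zero. Let $t$ be the first stage containing a point $z$ with $a(z)\ne0$, and let $z$ be exposed towards the avoided corner $v$.

Use the coordinates $x_{ij}=p_{ij}/p_{iv_i}$, $j\ne v_i$, and let $D_i=1+\sum_{j\ne v_i}x_{ij}$. For $w\in B_u$,

$$p^w=x^{w_{-v}}\prod_iD_i^{-n_i(u)}.$$

Let $\kappa$ be the largest number of categories. Absolute convergence at equal category probabilities gives $\sum_w|a(w)|\kappa^{-|w|}<\infty$. Choose $\delta\in(0,1/(2\kappa)]$ with $2\delta^\varepsilon\le1/\kappa$. For complex $x$ with all $|x_{ij}|\le\delta$, one has $|D_i|\ge1/2$. Hence $|p^w|\le(2\delta^\varepsilon)^{|w|}\le\kappa^{-|w|}$ for all but finitely many stopping points.

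The series therefore converges uniformly on this polydisc. Its sum is holomorphic and vanishes for positive $x$, so it vanishes identically. Multiplying by $\prod_iD_i^{n_i(t)}$,

$$\sum_{w\in B_t}a(w)x^{w_{-v}}+\sum_{u>t}\sum_{w\in B_u}a(w)x^{w_{-v}}\prod_iD_i^{n_i(t)-n_i(u)}=0.\tag{3}$$

Take the Taylor coefficient of $x^{z_{-v}}$ term by term. The first sum contributes $a(z)$. Each $w$ in the second sum satisfies $w\ge c$ for some $c\in C_t$. By exposure $w_{-v}\not\le z_{-v}$, so its term contributes nothing. Thus $a(z)=0$, a contradiction.

The last assertion follows because no point is exposed towards a persistent corner. ∎

For bounded plans this contains the convexity condition. Suppose that a linear function $\sum\lambda_{ij}w_{ij}$ is larger at $z$ than at every point of $C_t$, and choose $v_i$ to maximize $\lambda_{ij}$. If $c_{-v}\le z_{-v}$, the function is at least as large at $c$ as at $z$. Hence $z$ is exposed towards $v$.

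### 2.3 Unbiased estimators of zero

A function of $p$ will be called *deferred at stage $t$* if it is the mean of a bounded statistic that vanishes when $\tau\le t$. These functions form a vector space. It contains

$$p^c\ \text{ and }\ p_{ij}\,p^c\quad(c\in C_t),\qquad\quad p^w\quad(w\in R_u,\ u>t).\tag{4}$$

Indeed, up to positive constants, these are the probabilities of the event $\{\tau>t,Z_t=c\}$, of that event followed by category $j$ in the next observation from population $i$, and of the event $\{\tau\ge u,Z_u=w\}$.

**Lemma 1.** *Let $f(p)=\sum_{z\in B_t}a(z)p^z$, with $a$ not identically zero. If $f$ is deferred at stage $t$, the plan is not boundedly complete. If $f$ is the mean of an integrable statistic that vanishes when $\tau\le t$, the plan is not complete.*

*Proof.* Let $W$ be the statistic in question. Then

$$h(Z)=\frac{a(Z)}{b(Z)}\mathbf 1\{\tau=t\}-\mathrm E[W\mid Z]$$

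does not depend on $p$, has mean zero, and equals $a/b$ on $B_t$. It is bounded if $W$ is. ∎

By (4) and Lemma 1, every boundedly complete plan satisfies

$$B_t\cap C_t=\emptyset\quad\text{for all }t.\tag{5}$$

### 2.4 Plans with large stages

Define the *width* of a non-empty $C_t$ for population $i$ as $\sum_j\max_{c\in C_t}c_{ij}-n_i(t)$. For a binary population this is the range of its success count over $C_t$.

**Theorem 1.** *Consider a regular plan in which $n_i(t+1)-n_i(t)$ is at least the width of $C_t$ for population $i$, for all $i$ and all $t$ with $C_t\neq\emptyset$. Then completeness, bounded completeness and exposure of all stopping points are equivalent.*

*Proof.* In view of Proposition 1, it suffices to show that a non-exposed point $z\in B_t$ rules out bounded completeness.

Let $w\in z+Q_{t+1}$. For each $i$, the assumption gives $\sum_jw_{ij}\ge\sum_j\max_{c\in C_t}c_{ij}$. So there is a category $v_i$ with $w_{iv_i}\ge\max_{c\in C_t}c_{iv_i}$. Since $z$ is not exposed towards $v$, some $c\in C_t$ has $c_{-v}\le z_{-v}\le w_{-v}$. Thus $c\le w$, and $w\in R_{t+1}$.

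By the multinomial theorem, $p^z$ is a linear combination of these $p^w$. It is therefore deferred, and Lemma 1 applies. ∎

For binary populations, Theorem 1 covers every two-stage plan whose second stage is at least as large as the first in each population. The next two sections remove the restriction on stage sizes in the two models that have two free parameters.

## 3 Two binary populations

### 3.1 Characterization of complete plans

At a given stage, identify a count array with its pair of success counts $(s_1,s_2)$. The corners correspond to the four vertices of the square of values $(p_1,p_2)$. A stopping point is exposed if one of the four closed quadrants with vertex at that point is disjoint from $C_t$.

A *gap* of a set $A\subset\mathbb Z^2$ is a run $z^1,\dots,z^g$, $g\ge1$, of consecutive points of a row or column that are not in $A$, such that the adjoining points $z^0$ and $z^{g+1}$ are in $A$.

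The set $A$ is *linked* if any two of its points are joined by a chain in $A$ whose consecutive points share a row, share a column, or are diagonal neighbours. Points that share a row or column may be arbitrarily far apart, so this is much weaker than ordinary connectedness.

**Theorem 2.** *For a regular plan on two binary populations whose continuation sets are linked, the following are equivalent:*

- *(a) the plan is complete;*
- *(b) the plan is boundedly complete;*
- *(c) condition (5) holds and no $C_t$ has a gap;*
- *(d) every stopping point is exposed.*

The proof uses two lemmas. The first holds for any plan on two binary populations.

**Lemma 2.** *If the plan is boundedly complete and $R_t$ has no gaps, then $C_t$ has no gaps.*

*Proof.* Suppose that $z^1,\dots,z^g$ is a gap of $C_t$, say with $s_1$ increasing along it. Its points belong to $R_t$, and hence to $B_t$. Regarding them as count arrays, $q_1p^{z^a}=p_1p^{z^{a-1}}$. Multiplication by $p_1+q_1=1$ therefore gives a telescoping sum:

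$$\sum_{a=1}^g(-1)^ap^{z^a}=\sum_{a=1}^g(-1)^ap_1\left(p^{z^a}+p^{z^{a-1}}\right)=-p_1p^{z^0}+(-1)^gq_1p^{z^{g+1}}.\tag{6}$$

The right-hand side is deferred, by (4). This contradicts Lemma 1. ∎

Call a finite non-empty set *solid* if it has no gaps and is connected by horizontal, vertical and diagonal unit steps. A finite non-empty linked set without gaps is solid.

**Lemma 3.** *Let $A$ be solid.*

*(i) Every point outside $A$ is the vertex of a closed quadrant disjoint from $A$.*

*(ii) The sets $A+\{0,e_1\}$ and $A+\{0,e_2\}$ are solid.*

Facts of this type are familiar in the study of rectilinear convexity (Ottmann et al. 1984).

*Proof.* (i) Take the point as the origin. Since $A$ has no gaps, it misses one closed horizontal half-axis and one closed vertical half-axis. After reflections, these are the negative ones.

If the closed negative quadrant misses $A$, the claim holds. Otherwise $A$ has a point in the open negative quadrant. A unit step from that open quadrant ends in it or on one of the two half-axes. By connectedness, all of $A$ lies in the open negative quadrant, and then the closed positive quadrant misses $A$.

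(ii) The set $A+\{0,e_1\}$ is connected, and its rows are intervals. Each of its columns, viewed as a set of ordinates, is the union of two consecutive columns of $A$. If both are non-empty, connectedness requires a unit step from one to the other, so their union is an interval. The other case is symmetric. ∎

*Proof of Theorem 2.* That (a) implies (b) is trivial, and (d) implies (a) by Proposition 1.

Under (c), each $C_t$ is solid or empty, and the points of $B_t$ lie outside it. Lemma 3(i) then gives (d).

Assume (b), so that (5) holds. The set $C_0$ is solid. If $C_{t-1}$ is solid, so is $R_t$, by (2) and repeated use of Lemma 3(ii). By Lemma 2, $C_t$ has no gaps. Being linked, it is solid or empty, and in the latter case all later sets are empty. Induction gives (c). ∎

### 3.2 Group-sequential trials

**Corollary 1.** *Consider a bounded plan on any number of binary populations. Suppose that, at each stage $t$ before the last, it continues if and only if a statistic $\Psi_t$ of the current success counts lies in a given interval. If, in each argument, $\Psi_t$ is either everywhere non-decreasing or everywhere non-increasing, the plan is complete.*

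*Proof.* If $\Psi_t(z)$ is above the interval, the orthant with vertex $z$ in which $\Psi_t$ does not decrease contains no continuation point. The case where it is below is symmetric, and at the last stage $C_t$ is empty. Proposition 1 applies. ∎

The corollary covers efficacy and futility boundaries for the difference of proportions, for the one-sided Fisher $p$-value, and for the posterior probability that $p_1>p_2$ under independent priors. In all these trials, the conditional mean of the first-stage difference of proportions, given the final counts, is the UMVUE of $p_1-p_2$.

In the other direction, consider a two-sided trial with an inner futility region at its first stage. If this region separates two continuation points in a row or column, the trial is not complete, by Lemma 2.

### 3.3 Adapting the sample sizes

The sampling schedule has so far been fixed. In two-stage designs with a linked continuation set, completeness forces it to be fixed.

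**Proposition 2.** *Consider a first stage of fixed sizes $n=(n_1,n_2)$. Suppose that sampling stops unless the success counts $s$ lie in a linked set $C$. In that case a final stage is taken, with sizes $m(s)=(m_1(s),m_2(s))$, both positive. The final counts are complete if and only if $C$ has no gaps and $m$ is constant on $C$.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, note that completeness means linear independence of the monomials $p^z$ of the finitely many terminal arrays.

If $C$ has a gap, (6) expresses a non-trivial combination of first-stage terminal monomials through second-stage ones. Hence $C$ is solid or empty.

Let $s,s'\in C$ be one unit step apart. The array $w$ with sample sizes $n+(1,1)$ and success counts $\max(s,s')$ dominates the arrays of both points. So $p^w$ is a positive combination of terminal monomials with sample sizes $n+m(s)$, and also of terminal monomials with sample sizes $n+m(s')$. Independence requires $m(s)=m(s')$. ∎

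## 4 Trinomial observations

This section considers one population with three categories. The model arises, for example, when matched pairs are recorded as favouring the first treatment, favouring the second, or tied.

The arrays of a stage lie in a triangular lattice $\{w\in\mathbb Z^3:|w|=n\}$. Two points are adjacent if their difference is $e_i-e_j$ with $i\ne j$, and connectedness refers to this adjacency.

Gaps are replaced by the following notion. Let $(i,j,m)$ be an ordering of the categories, and let $z^a=z^0+a(e_j-e_m)$. The points $z^1,\dots,z^g$, $g\ge1$, form a *pocket* of $A$ if none of them is in $A$, while

$$z^0\in A,\qquad z^{g+1}\in A,\qquad z^a+e_i-e_j\in A\quad(1\le a\le g).\tag{7}$$

**Theorem 3.** *For a regular trinomial plan whose continuation sets are connected, the following are equivalent:*

- *(a) the plan is complete;*
- *(b) the plan is boundedly complete;*
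- *(c) condition (5) holds and no $C_t$ has a pocket;*
- *(d) every stopping point is exposed.*

Say that $A$ *surrounds* a point $z$ of its lattice if, for each category $i$, some $c\in A$ satisfies $c_{-i}\le z_{-i}$. Thus $z\in B_t$ is exposed exactly when $C_t$ does not surround it. Call $A$ *full* if it contains every point that it surrounds.

**Lemma 4.** *Let $A$ be a finite subset of the lattice.*

*(i) $A$ surrounds every point of each of its pockets.*

*(ii) If $A$ is connected and not full, it has a pocket.*

*(iii) If $A$ is connected and full, so is $A+\{e_1,e_2,e_3\}$.*

*Proof.* (i) The three points in (7) serve for the categories $m$, $j$ and $i$, respectively.

(ii) For a category $i$, call the lines on which $w_i$ is constant *rows*. Call a point $y\notin A$ *bridged* if a path in $A\cap\{w_i\ge y_i\}$ joins two points of the row of $y$ that lie on opposite sides of $y$.

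Let $A$ surround $z\notin A$. It is first shown that $z$ is bridged for some $i$. The three lattice lines through $z$ divide the plane into six closed sectors of $60^\circ$. The cones $\{w:w_{-i}\le z_{-i}\}$ are three alternate sectors. Take a path in $A$ that visits all three cones, and join its consecutive points by segments. This curve misses $z$, so its polar angle about $z$ has a continuous determination.

On the real line, the cones correspond to the intervals $[120^\circ\nu,\,120^\circ\nu+60^\circ]$, $\nu\in\mathbb Z$. The range of the angle is an interval that meets at least three of these, and hence three consecutive ones. It therefore contains $[120^\circ\nu-60^\circ,\,120^\circ\nu+120^\circ]$ for some $\nu$. This last interval describes a half-plane $\{w_i\ge z_i\}$.

Some part of the curve crosses the interval from one end to the other, lying strictly inside it in between. Its endpoints are lattice points, because a step changes $w_i$ by at most one. So $z$ is bridged.

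With this $i$ fixed, choose a bridged point with the largest $i$-th coordinate. Let $z^1,\dots,z^g$ be the maximal run of points outside $A$, in its row, that contains it. Then $z^0,z^{g+1}\in A$, and all points of the run are bridged by the same path.

Suppose that $y=z^a+e_i-e_j\notin A$ for some $a$. Measure horizontal position by $w_j-w_m$, shifted so that $z^a$ has position $0$. Positions are even in the row of $z^a$ and odd in the row of $y$, and $y$ has position $-1$. In these two rows the path therefore visits only positions $\ge1$ and positions $\le-2$.

The path starts in one of these two classes and ends in the other, but a step changes the position by at most $2$. So there are two successive visits to the two rows, in different classes, between which the path lies above both rows. Both visits must be in the row of $y$, on opposite sides of $y$. Then $y$ is bridged, contrary to maximality. Hence (7) holds.

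(iii) Let $A'=A+\{e_1,e_2,e_3\}$. Each triple $c+\{e_1,e_2,e_3\}$ is connected, and the triples of adjacent points intersect. So $A'$ is connected.

If $A'$ is not full, it has a pocket, by (ii). Put $y=z^1-e_j$, which is not in $A$ because $z^1\notin A'$. By (7), the points

$$y+e_m,\qquad y+(g+1)e_j-ge_m,\qquad y+e_i$$

belong to $A'$, so each dominates a point of $A$. These three points of $A$ show that $A$ surrounds $y$, a contradiction. ∎

*Proof of Theorem 3.* As before, (d) implies (a), and (a) implies (b). Under (c), every $C_t$ is full by Lemma 4(ii), which together with (5) gives (d).

Assume (b), so that (5) holds. The set $C_0$ is connected and full. If $C_{t-1}$ has these properties, so does $R_t$, by (2) and Lemma 4(iii).

Suppose that $C_t$ has a pocket. By Lemma 4(i), its points are surrounded by $C_t\subset R_t$. They therefore belong to $R_t$, and hence to $B_t$. Multiplying by $p_i+p_j+p_m=1$ and telescoping as in (6),

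$$\sum_{a=1}^g(-1)^ap^{z^a}=-p_jp^{z^0}+(-1)^gp_mp^{z^{g+1}}+\sum_{a=1}^g(-1)^ap_j\,p^{z^a+e_i-e_j}.$$

The right-hand side is deferred, by (4) and (7), which contradicts Lemma 1. Thus $C_t$ has no pocket, and it is full by Lemma 4(ii). Induction gives (c). ∎

In this model the orientation of a continuation set matters. The sets

$$\{(2,0,0),(1,0,1),(0,1,1),(0,2,0)\},\qquad\{(2,0,1),(2,1,0),(1,2,0),(0,2,1)\}$$

are congruent. The first has the pocket $(1,1,0)$, and the second has none. A two-stage plan that continues exactly on the first set is incomplete, whereas one that continues exactly on the second is complete.

## 5 Estimation of relative risk, odds ratio and their logarithms

This section considers two binary populations with group sampling, $n_i(t)=tl_i$. Following Mendo (2025a), accuracy is measured by relative variance for RR and OR, and by variance for LRR and LOR. A plan *guarantees accuracy* for one of these parameters if it admits an unbiased estimator for which this measure is bounded over $(0,1)^2$.

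### 5.1 Complete plans with guaranteed accuracy

A set of pairs of non-negative integers is a *lower set* if it contains, along with $s$, every such pair $s'\le s$. Upper sets are defined analogously. The corner $(1,1)$ is the one at which all observations are successes.

**Theorem 4.** *With group sampling:*

*(i) No plan that guarantees accuracy for OR or LOR is boundedly complete.*

*(ii) A plan that guarantees accuracy for RR or LRR is complete if and only if (5) holds, every $C_t$ is a lower set, and the corner $(1,1)$ is avoided.*

*Proof.* Consider a boundedly complete plan that guarantees accuracy for a parameter $\zeta$. By conditioning, the estimator $T$ may be taken to be a function of $Z$.

Suppose that a corner is not persistent. By (5), the corresponding constant data sequence stops at a fixed stage. Hence $T$ equals a constant $\gamma$ on an event whose probability $1-\epsilon$ tends to $1$ as $p$ approaches that corner. Unbiasedness and the Cauchy–Schwarz inequality give

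$$(1-\epsilon)\,|\gamma-\zeta|\le\sqrt{\epsilon\operatorname{Var}[T]}.$$

For LRR and LOR this implies $\zeta\to\gamma$, and for RR and OR it implies $\gamma/\zeta\to1$. In both cases the logarithmic parameter has a finite limit at the corner. The LOR has such a limit at no corner, and the LRR only at $(1,1)$. Thus all four corners are persistent in case (i), and the three corners other than $(1,1)$ are persistent in case (ii).

(i) If $C_{t-1}$ is the whole rectangle of possible counts, so is $R_t$. The set $C_t$ contains the four vertices of $R_t$, and by Lemma 2 it has no gaps. Hence $C_t=R_t$. By induction and (5) the plan never stops, a contradiction.

(ii) Suppose that the plan is complete. If $C_{t-1}$ is a lower set, so is $R_t$, and then $C_t$ has no gaps by Lemma 2. The set $C_t$ contains $(0,0)$, $(tl_1,0)$ and $(0,tl_2)$. It therefore contains the bottom row and the left column of the rectangle, and, having no gaps, it is a lower set. By induction this holds for all $t$.

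Suppose that $(1,1)$ is not avoided. Then there are stopping points, at stages tending to infinity, where both proportions of successes tend to $1$. Fix any stopping point $z\in B_t$, and consider sampling indefinitely from $z$. Since each $R_u$ is a lower set, the law of large numbers shows that the counts almost surely enter $\bigcup_{u>t}R_u$, for every $p$. Decomposing according to the point of first entry,

$$p^z=\sum_{u>t}\sum_{w\in R_u}K(w)\,p^w,$$

with coefficients $K(w)\ge0$ that do not depend on $p$. Each $p^w$ is the mean of a positive multiple of $\mathbf 1\{\tau\ge u,Z_u=w\}$. So $p^z$ is the mean of a non-negative statistic that vanishes when $\tau\le t$. This contradicts Lemma 1.

Conversely, the three conditions imply that every stopping point is exposed towards the avoided corner $(1,1)$, and Proposition 1 applies. ∎

Part (i) applies, in particular, to the group-sampling procedures for OR and LOR in Mendo (2025a, 2026).

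### 5.2 Estimation procedure for relative risk and its logarithm

Complete plans exist for any target accuracy. Choose integers $r_i\ge\max\{3,l_i+1\}$ and a non-empty upper set $U\subset\{s:s_1\ge r_1,\ s_2\ge r_2\}$. Let $S(t)$ be the pair of success counts after $t$ groups, and stop as soon as $S(t)\in U$. For $t\ge1$ define

$$\varphi_t(s)=\begin{cases}\dfrac{s_1\,(tl_2+1)}{tl_1\,(s_2+1)}&\text{for RR,}\\[3mm]H_{s_1}-H_{tl_1}-H_{s_2}+H_{tl_2}&\text{for LRR.}\end{cases}$$

If the plan stops at stage $t$ with success counts $s$, the estimate is

$$\hat\zeta=\frac{\sum_a\pi(a)\,\varphi_{t-1}(s-a)}{\sum_a\pi(a)},\qquad\pi(a)=\prod_{i=1}^2\binom{l_i}{a_i}\binom{(t-1)l_i}{s_i-a_i}.\tag{8}$$

The sums run over $0\le a_i\le l_i$ with $s-a\notin U$. The idea of evaluating a statistic just before the last observation goes back to Haldane (1945); see also Pathak (1976).

**Theorem 5.** *This plan is complete, and (8) is the UMVUE of RR or of LRR, respectively. For all $p_1,p_2\in(0,1)$,*

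$$\frac{\operatorname{Var}[\hat\zeta]}{\theta^2}<\frac1{r_1-2}+\frac1{r_2}+\frac1{(r_1-2)r_2}\quad\text{for RR},\qquad\operatorname{Var}[\hat\zeta]<\frac1{r_1-1}+\frac1{r_2-1}\quad\text{for LRR}.\tag{9}$$

*Proof.* Fix $s^*\in U$. The plan has stopped once $S(t)\ge s^*$, so $\Pr[\tau>t]$ decreases exponentially. At a stopping point, $s_i<s_i^*+l_i$ for some $i$, so the corner $(1,1)$ is avoided. Every stopping point is exposed towards that corner, because $U$ is an upper set. By Proposition 1 the plan is complete.

Next, each of the functions $f(n,s)=s/n$, $(n+1)/(s+1)$ and $H_s-H_n$ satisfies

$$\frac sn\,f(n-1,s-1)+\frac{n-s}n\,f(n-1,s)=f(n,s),\qquad n\ge2,\ s\ge1.$$

The left-hand side is the conditional mean of $f$ one observation earlier. Given $S(t+1)$, the two populations are independent. Applying the identity $l_i$ times to population $i$, which is allowed because $r_i>l_i$, gives

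$$\mathrm E[\varphi_t(S(t))\mid S(t+1)=s]=\varphi_{t+1}(s),\qquad s\in U,\ t\ge1.\tag{10}$$

The sequence $\mathbf 1_U(S(t))$ jumps from $0$ to $1$ at $t=\tau\ge2$. Therefore, by (10),

$$\begin{aligned}\mathrm E[\varphi_{\tau-1}(S(\tau-1))]&=\sum_{t\ge1}\mathrm E\big[\varphi_t(S(t))\{\mathbf 1_U(S(t+1))-\mathbf 1_U(S(t))\}\big]\\&=\lim_{t\to\infty}\mathrm E[\varphi_t(S(t))\mathbf 1_U(S(t))].\end{aligned}$$

Since $|\varphi_t|=O(t)$ and $\tau$ has exponential tails, the series converges absolutely, and the indicator can be removed from the limit. For a binomial variable $S$ with parameters $n$ and $p_i$,

$$\mathrm E\left[\frac{n+1}{S+1}\right]=\frac{1-q_i^{n+1}}{p_i},\qquad\mathrm E[H_S-H_n]=-\sum_{j=1}^n\frac{q_i^j}{j}.$$

The limit is thus $\theta$ for RR and $\log\theta$ for LRR. Formula (8) is the conditional mean of $\varphi_{\tau-1}(S(\tau-1))$ given $Z$. It is unbiased, and by completeness it is the UMVUE.

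Finally, the index $M_i$ of the $r_i$-th success in population $i$ is known when the plan stops. Mendo (2025a, Sections 2.1.1 and 3.1), using Mendo (2025b) for the logarithm, shows that

$$\frac{(r_1-1)M_2}{r_2(M_1-1)}\qquad\text{and}\qquad H_{r_1-1}-H_{M_1-1}-H_{r_2-1}+H_{M_2-1}$$

are unbiased for RR and LRR and satisfy the bounds in (9). The variance of the UMVUE is no larger. ∎

## 6 Conclusions

With a controlled sample size ratio, completeness is governed by exposure towards the corners of the parameter space. For regular plans, exposure is sufficient in every dimension. It is also necessary when the stages are large, and, under a connectedness assumption, for arbitrary stage sizes in both two-parameter models. For two binary populations it reduces to a check on rows and columns.

The results also separate the relative risk from the odds ratio. For RR and LRR, guaranteed accuracy, an exact sample size ratio and completeness can be achieved together. For OR and LOR, no group-sampling plan achieves all three.

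Several questions are not settled here. No general criterion is given for non-regular plans, for small stages with three or more parameters, or for adaptive allocation beyond Proposition 2. Theorem 4(i) does not by itself exclude a UMVUE for the odds ratio alone. Theorem 5 gives the best estimator for each set $U$, and leaves open which $U$ minimizes the average sample size.

## Appendix A The assumptions of Theorem 2

### A.1 Continuation sets that are not linked

Without linkage, completeness can depend on a cubic equation in the coordinates of the continuation points.

Label the edges of the complete graph on $\{0,1,2,3\}$ with integers $d_{uu'}=d_{u'u}\ge2$, any two of which differ by at least $5$. Number the three edges at each vertex $u$ by $a=0,1,2$. If edge $uu'$ has number $a$ at $u$, include in $C$ the point

$$(5u+a,\ d_{uu'}-2)\ \text{ if }u<u',\qquad(5u+a,\ d_{uu'})\ \text{ if }u>u'.$$

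These twelve points lie in distinct rows and distinct columns, so $C$ has no gaps. The plan takes $n$ pairs of observations, with $C\subset[0,n]^2$, and then two further pairs if the success counts are in $C$.

**Proposition 3.** *This plan is incomplete if and only if*

$$(d_{12}-d_{01})(d_{23}-d_{02})(d_{13}-d_{03})=(d_{13}-d_{01})(d_{12}-d_{02})(d_{23}-d_{03}).\tag{11}$$

*Proof.* Put $x=-p_1/q_1$, $y=-p_2/q_2$ and $D=(1-x)^2(1-y)^2$. Up to signs and a common factor, the terminal monomials are $x^{s_1}y^{s_2}$ for $s\in[0,n]^2\setminus C$, and $x^{s_1}y^{s_2}/D$ for $s$ in $R=C+\{0,1,2\}^2$. The set $R$ consists of twelve $3\times3$ blocks.

Multiplication by $D$ sends polynomials supported in $C$ to polynomials supported in $R$. Hence the plan is incomplete exactly when some polynomial $F$ supported in $R$ is divisible by $D$ and $F/D$ is not supported in $C$.

Write $F=\sum_{u,j}F_{uj}(x)y^j$, where $F_{uj}$ uses the columns $5u,\dots,5u+4$. Let $\omega_{uu'}$ be the residue modulo $(1-x)^2$ of $F_{uj}$ at $j=d_{uu'}$. The polynomial $F$ is divisible by $(1-x)^2$ if and only if $\omega_{u'u}=-\omega_{uu'}$ and all other $F_{uj}$ have residue zero. It is divisible by $(1-y)^2$ if and only if

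$$\sum_jF_{uj}=\sum_jjF_{uj}=0\quad\text{for each }u.\tag{12}$$

Taking residues in (12) gives

$$\sum_{u'}\omega_{uu'}=\sum_{u'}d_{uu'}\,\omega_{uu'}=0\quad\text{for each }u.\tag{13}$$

Suppose that $D$ divides $F$ and $\omega=0$. Then each row of block $(u,a)$ is a scalar multiple of $x^{5u+a}(1-x)^2$. These three polynomials are linearly independent, so (12) holds for each block separately, and $F/D$ is supported in $C$. Conversely, if $F/D$ is supported in $C$ then $\omega=0$. Incompleteness therefore yields a non-zero antisymmetric solution of (13). Taking one coordinate of the residues makes it a real solution.

Now let $\omega$ be a non-zero real antisymmetric solution of (13). In row $d_{uu'}$ of each block, place a polynomial with residue $\omega_{uu'}$. This is possible because two consecutive powers of $x$ span the residues. The two sums in (12) are then divisible by $(1-x)^2$, so they are linear combinations of $x^{5u+a}(1-x)^2$, $a=0,1,2$. Both can be cancelled by adding multiples of these polynomials in two rows of each block. The resulting $F$ is divisible by $D$ and has $\omega\ne0$, so the plan is incomplete.

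It remains to solve (13). The equations at vertex $0$ follow from the others. Eliminating $\omega_{10},\omega_{20},\omega_{30}$ leaves

$$\begin{aligned}\omega_{12}(d_{12}-d_{01})&=\omega_{31}(d_{13}-d_{01}),\\\omega_{23}(d_{23}-d_{02})&=\omega_{12}(d_{12}-d_{02}),\\\omega_{31}(d_{13}-d_{03})&=\omega_{23}(d_{23}-d_{03}).\end{aligned}$$

This system has a non-zero solution exactly when (11) holds. ∎

System (13) is known from parallel drawings of graphs (Whiteley 1996), and (11) is the classical relation among the slopes of the six lines joining four points.

For example, take $n=100$ and $(d_{01},d_{02},d_{03},d_{12},d_{13},d_{23})=(10,20,30,40,50,60)$. Then (11) holds, so the plan is incomplete although it satisfies condition (c). By Proposition 1, it has a non-exposed stopping point. Changing $60$ to $61$ preserves the order of all coordinates, so such a point still exists. But (11) now fails, so this second plan is complete although it violates condition (d).

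### A.2 A plan that is not regular

Sample in pairs, and always continue after the first pair. At every stage $t\ge2$, continue exactly on

$$C_t=\{(2,0),(2,1),(2,2),(1,2),(0,2)\}.$$

This plan stops almost surely, its continuation sets are solid, and (5) holds. However, the corner $(0,0)$ is neither avoided nor persistent.

Put $\alpha=p_1q_2$, $\beta=q_1p_2$, $\gamma=p_1p_2$ and $\sigma=\alpha+\beta+\gamma$. At stage $2$, the stopping point $(1,1)$ has monomial $\alpha\beta$. The continuation points $(2,0)$, $(0,2)$ and $(2,1)$ have monomials $\alpha^2$, $\beta^2$ and $\alpha\gamma$.

From any continuation point, the plan observes the next pair that contains a success. That pair is $(1,0)$ with probability $\alpha/\sigma$, and $(0,1)$ with probability $\beta/\sigma$. Hence each term on the right-hand side of

$$\alpha\beta=\alpha^2\,\frac\beta\sigma+\beta^2\,\frac\alpha\sigma+\alpha\gamma\,\frac\beta\sigma$$

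is deferred at stage $2$. By Lemma 1, the plan is not boundedly complete.
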